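\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{alg}[dfn]{Algorithm}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}
\allowdisplaybreaks

\title{The Exact Range of Tseng's Splitting Method\\ in $L_p$ Is $1<p\le 4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Tseng's forward-backward-forward method finds a zero of the sum of a maximal monotone operator and a Lipschitz monotone operator. Shehu extended it to $2$-uniformly convex, uniformly smooth Banach spaces and asked what happens in other reflexive spaces, in particular in $L_p$ with $p>2$. We show that the critical exponent is $4$. For $1<p\le4$, a backtracking rule makes the iterates bounded and all their weak cluster points solutions. The whole sequence converges weakly in $\ell_p$, and the anchored version converges strongly in $L_p$. For $p>4$ and any upper bound on the step-sizes, we construct a single solvable problem in $L_p[0,1]$ and a starting point such that, for every sequence of step-sizes below the bound, no weak cluster point is a solution.
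\end{abstract}

\section{Introduction}
Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$. Given a Lipschitz monotone operator $A:E\to E^*$ and a maximal monotone operator $B:E\to2^{E^*}$, we study the problem
\begin{equation}\label{P}
\text{find }x\in E\text{ with }0\in(A+B)x .
\end{equation}
Its solution set is denoted by $Z$. In Hilbert spaces, Tseng's method \cite{Tseng} solves \eqref{P} without any cocoercivity of $A$. Its Banach space form, due to Shehu \cite{Shehu}, is
\begin{equation}\label{T}
y_n=(J+\lambda_nB)^{-1}(Jx_n-\lambda_nAx_n),\qquad
Jx_{n+1}=Jy_n-\lambda_n(Ay_n-Ax_n).
\end{equation}
For $2$-uniformly convex $E$ and suitable step-sizes, Shehu proved that the iterates are bounded and that their weak cluster points lie in $Z$. He deduced weak convergence when $J$ is weakly sequentially continuous, and obtained strong convergence for an anchored version. He asked whether the method can work in more general reflexive spaces, and singled out $L_p$ with $p>2$ \cite[Sections 3 and 5]{Shehu}.

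Related later results keep $2$-uniform convexity \cite{HPT} or use a strongly convex Bregman function \cite{IRS}. No such function on $L_p[0,1]$, $p>2$, is bounded on bounded sets \cite{BGHV}. For $p>2$ there are other algorithms, for example methods that project onto separating half-spaces \cite{IN} and mirror methods with gap estimates for averaged iterates \cite{VB}. They do not decide what \eqref{T} does. Our main result is the following.

\begin{thm}\label{main}
Let $E=L_p[0,1]$ with $1<p<\infty$, and let $\bar\lambda>0$.
\begin{itemize}
\item[{\rm(a)}] Suppose that $p\le4$. For every problem \eqref{P} with $Z\ne\emptyset$ and every $x_1$, a backtracking rule produces step-sizes $\lambda_n\in(0,\bar\lambda]$ for which the sequence $\{x_n\}$ in \eqref{T} is bounded and all its weak cluster points belong to $Z$.
\item[{\rm(b)}] Suppose that $p>4$, and let $L>0$. There are a monotone $L$-Lipschitz operator $A$, a maximal monotone operator $B$ and a point $x_1$, with $0\in Z$, such that the following holds for \emph{every} sequence $\{\lambda_n\}\subset(0,\bar\lambda]$. The points $x_n$ and $y_n$ all have the same norm, no weak cluster point of $\{x_n\}$ or $\{y_n\}$ belongs to $Z$, and $\inf_n{\rm dist}(0,(A+B)y_n)>0$.
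\end{itemize}
\end{thm}

In (b) the problem is fixed before the step-sizes are chosen. The statement therefore covers all schedules, self-adaptive rules and line searches with values in $(0,\bar\lambda]$, even those that know $A$ and $B$ completely.

The number $4$ has a simple origin. For $p>2$, a step of size $\lambda$ can increase the Lyapunov functional by an amount of order $\lambda^{p/(p-2)}$, while the decrease it produces on a rotation has order $\lambda^2$. The two exponents agree at $p=4$. This comparison leads directly to the case $p<4$. At $p=4$ it is inconclusive, and we show instead that the worst case cannot occur at many scales along one resolvent curve. For $p>4$ we build a problem in which the worst case occurs at all scales and is restored after every step.

Section \ref{S2} collects the tools. Section \ref{S3} states the method and proves both parts of Theorem \ref{main}. Section \ref{S4} treats composite minimization.

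\section{Preliminaries}\label{S2}
The space $E$ is \emph{$r$-uniformly convex} if its modulus of convexity is at least $c\epsilon^r$, and \emph{$s$-uniformly smooth} if its modulus of smoothness is at most $Ct^s$. Here $1<s\le2\le r$. We write $s'=s/(s-1)$ and $q=p/(p-1)$. Every $L_p$ space has these properties with $r=\max\{2,p\}$ and $s=\min\{2,p\}$, and the dual of an $s$-uniformly smooth space is $s'$-uniformly convex \cite{LT}. In $L_p$ we have $Jx=\|x\|^{2-p}|x|^{p-2}x$. The Lyapunov functional
$$\phi(y,x):=\|y\|^2-2\langle Jx,y\rangle+\|x\|^2$$
satisfies $(\|x\|-\|y\|)^2\le\phi(y,x)\le2\langle Jx-Jy,x-y\rangle$. The first lemma is \cite[Theorem 7.5]{Alber}, applied in $E$ and in $E^*$.

\begin{lem}\label{geo}
If $E$ is $r$-uniformly convex and $s$-uniformly smooth, there is $c>0$ such that, whenever $\|x\|,\|y\|\le R$,
$$\phi(y,x)\ge cR^{2-r}\|x-y\|^r,\qquad \phi(y,x)\ge cR^{2-s'}\|Jx-Jy\|^{s'}.$$
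\end{lem}

\begin{lem}[\cite{Rock}]\label{rock}
Let $E$, $A$ and $B$ be as in the Introduction. For $\lambda>0$, the mapping $(J+\lambda B)^{-1}$ is single-valued and defined on all of $E^*$. The operator $A+B$ is maximal monotone. In particular $Z$ is closed and convex, and if $v_n\in(A+B)y_n$, $v_n\to0$ and $y_n\rightharpoonup y$, then $y\in Z$.
\end{lem}

\begin{lem}[{\cite[Lemma 2.6]{SY}}]\label{sy}
Let $a_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nt_n$. Suppose that $\limsup_k t_{n_k}\le0$ along every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.
\end{lem}

If $Z\neq\emptyset$, the generalized projection $\Pi_Zx$ is the unique $z\in Z$ with $\langle Jx-Jz,u-z\rangle\le0$ for all $u\in Z$ \cite{Alber}.

We shall define the operators of the counterexample at prescribed points and then extend them, as is done in the worst-case analysis of splitting methods in Hilbert spaces \cite{RTBG}. The Lipschitz extension comes from the Yosida regularization of \cite{BCP}.

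\begin{lem}\label{ext}
Let $Y=H\oplus_2L_p(\Omega)$, where $H$ is a Hilbert space and $p\ge2$. Let $\mathcal G\subset Y\times Y^*$, and suppose that $\{(y-\frac12J^{-1}g,\,g):(y,g)\in\mathcal G\}$ is monotone. Then $\mathcal G$ is contained in the graph of a Lipschitz monotone operator $T:Y\to Y^*$.
\end{lem}

\begin{proof}
Let $N$ be a maximal monotone extension of the given monotone set. The duality mapping $J^{-1}$ of $Y^*=H\oplus_2L_q(\Omega)$ is strongly monotone with modulus $q-1$ \cite{BCL}. Hence $N^{-1}+\frac12J^{-1}$ is strongly monotone, and it is onto by Lemma \ref{rock} in $Y^*$. Its inverse $T$ has the required properties.
\end{proof}

\section{Approximation Method}\label{S3}
The positive results are proved under the following conditions.

\begin{asm}\label{ass}
(a) Either $E$ is $r$-uniformly convex and $s$-uniformly smooth with $r<2s$, or $E$ is an $L_4$ space, in which case $r=4$ and $s=2$.
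(b) $A$ is monotone and $L$-Lipschitz, $B$ is maximal monotone, and $Z\ne\emptyset$.
\end{asm}

Condition (a) holds in every $L_p$ space with $1<p\le4$. For $x\in E$ and $\lambda>0$ we define the \emph{trial points}
$$y=(J+\lambda B)^{-1}(Jx-\lambda Ax),\quad w=J^{-1}\big(Jy-\lambda(Ay-Ax)\big),\quad v=\frac{Jx-Jw}{\lambda}.$$
Then $v\in(A+B)y$. The \emph{residual} of the trial is $\rho(x,\lambda):=\|x-y\|+\|v\|$.

\begin{alg}\label{alg}
\textbf{Step 0}: Choose $\bar\lambda>0$, $l,\theta\in(0,1)$ and $x_1\in E$. Put $n=1$.

\noindent\textbf{Step 1}: At $x=x_n$, try $\lambda=\bar\lambda,\bar\lambda l,\bar\lambda l^2,\dots$ until
\begin{equation}\label{test}
\phi(y,w)\le\theta\,\phi(y,x).
\end{equation}
Call the accepted values $\lambda_n,y_n,w_n$. Let $\rho_n$ be the least residual among the trials made.

\noindent\textbf{Step 2}: Put $x_{n+1}=w_n$, increase $n$ by one and return to Step 1.
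\end{alg}

This is the iteration \eqref{T}, and it does not use the value of $L$. The test \eqref{test} is the relative error criterion of Solodov and Svaiter \cite{SS}, studied in Banach spaces in \cite{BS}. The issue is whether a forward-backward step can meet it with a step-size that is not too small.

\subsection{Convergence Analysis}
We begin with the fact about $L_4$ that settles the critical case.

\begin{lem}\label{four}
Let $E$ be an $L_4$ space. For all $C_0,\epsilon>0$ there are $N\in\mathbb N$ and $\delta\in(0,1)$ with the following property. Suppose that $\|x\|=1$, $\lambda_1\le\delta$, $0<\lambda_{i+1}\le\delta\lambda_i$, and $\phi(y_i,x)\le C_0\lambda_i^2$ for $1\le i\le N$. Put $b_i=(Jx-Jy_i)/\lambda_i$. If the set $\{(y_i,b_i)\}$ is monotone, then $\|x-y_i\|^4\le\epsilon\lambda_i^2$ for some $i$.
\end{lem}

\begin{proof}
All implied constants depend only on $C_0$, and $\delta$ is small. Write $(\cdot|\cdot)$ for the inner product of $L_2$, and put
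$$h_i=(x-y_i)/\lambda_i,\qquad U_i=xh_i,\qquad V_i=\lambda_ih_i^2,\qquad e=x^2 .$$
Then $\|e\|_2=1$ and $\|V_i\|_2^2=\|x-y_i\|^4/\lambda_i^2$. Expanding $y_i^4$ gives
$$\lambda_i^2\int(6U_i^2-4U_iV_i+V_i^2)=(\|y_i\|^2-1)^2+2\phi(y_i,x)=O(\lambda_i^2).$$
The quadratic form on the left is positive definite. So $U_i$ and $V_i$ are bounded in $L_2$, and $\|h_i\|=O(\lambda_i^{-1/2})$. Moreover,
$$\|y_i\|^2=1-2\lambda_i(e|U_i)+\phi(y_i,x),\qquad (e|V_i)=\lambda_i\|U_i\|_2^2=O(\delta).$$
Let $W_i$ be the orthogonal projection of $V_i$ onto $e^\perp$, and let $P_i=(U_i,W_i)$. On $L_2\times e^\perp$ define
$$\beta(P',P)=3(U'-W'|U)-2(e|U')(e|U),\qquad Q(P)=\beta(P,P)+\|W\|_2^2 .$$
If $U^\perp$ is the projection of $U$ onto $e^\perp$, then
\begin{equation}\label{Qpos}
Q(P)=(e|U)^2+3\|U^\perp-\tfrac12W\|_2^2+\tfrac14\|W\|_2^2\ge\tfrac14\|W\|_2^2 .
\end{equation}
Since $Jx=x^3$ and $Jy_j=y_j^3/\|y_j\|^2$, we have
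$$\|y_j\|^2b_j=3x(U_j-V_j)+\lambda_j^2h_j^3-\lambda_j^{-1}(1-\|y_j\|^2)x^3.$$
Hence, for all $i$ and $j$,
\begin{equation}\label{bh}
\|y_j\|^2\langle b_j,h_i\rangle=\beta(P_j,P_i)+\lambda_j^2\int h_j^3h_i+O(\delta).
\end{equation}
The middle term on the right is $O((\lambda_j/\lambda_i)^{1/2})$ by H\"older's inequality, and it equals $\|V_i\|_2^2$ if $j=i$. For $i<j$, monotonicity and \eqref{bh} give
$$\langle b_j-b_i,h_i\rangle\ge\frac{\lambda_j}{\lambda_i}\langle b_j-b_i,h_j\rangle\ge-O(\sqrt\delta).$$
Applying \eqref{bh} to the left side, we obtain
\begin{equation}\label{tri}
\beta(P_j,P_i)\ge Q(P_i)-O(\sqrt\delta)\qquad(i<j).
\end{equation}

Take $N=2^k$. The $k$ dyadic martingale differences of the bounded function $i\mapsto P_i$ are orthogonal. So some dyadic interval has a left half $I$ and a right half $I'$ whose averages $\bar P=(\bar U,\bar W)$ and $\bar P'$ differ by $O(k^{-1/2})$. Average \eqref{tri} over $I\times I'$ and use \eqref{Qpos}:
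\begin{align*}
\beta(\bar P,\bar P)+O(k^{-1/2}+\sqrt\delta)&\ge Q(\bar P)+\frac1{|I|}\sum_{i\in I}Q(P_i-\bar P)\\
&\ge\beta(\bar P,\bar P)+\|\bar W\|_2^2+\frac1{4|I|}\sum_{i\in I}\|W_i-\bar W\|_2^2 .
\end{align*}
Thus the average of $\|V_i\|_2^2$ over $I$ is $O(k^{-1/2}+\sqrt\delta)$. Choose $k$ large and $\delta$ small.
\end{proof}

\begin{lem}\label{back}
Let Assumption \ref{ass} hold. Then Step 1 terminates at every $x\in E$. Suppose that Step 1 is applied to a bounded sequence $\{x_n\}$.
\begin{itemize}
\item[{\rm(i)}] If $\phi(y_n,x_n)\to0$, then $\rho_n\to0$ and all weak cluster points of $\{x_n\}$ lie in $Z$.
\item[{\rm(ii)}] If $\nu:=2/r-1/s>0$, then $\rho_n\le C\phi(y_n,x_n)^\nu$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\|x\|\le R$ and $\lambda\le\bar\lambda$. For $z\in Z$, the monotonicity of $B$ gives $\langle Jx-Jy-\lambda(Ax-Az),y-z\rangle\ge0$. So $y$, and then $w$, are bounded uniformly in $x$ and $\lambda$. The constants below are uniform in the same sense. Write $\Phi=\phi(y,x)$. Since $\|v\|\le\|Jx-Jy\|/\lambda+L\|x-y\|$, Lemma \ref{geo} gives
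\begin{equation}\label{res}
\rho(x,\lambda)\le C(\lambda^{-1}\Phi^{1/s'}+\Phi^{1/r}).
\end{equation}
It also gives $\phi(y,w)\le2\|Jy-Jw\|\|y-w\|\le C\lambda\|x-y\|\phi(y,w)^{1/r}$. So a rejected trial, which necessarily has $\Phi>0$, satisfies
\begin{equation}\label{rej}
\Phi^{r-1}\le C\lambda^r\|x-y\|^r\le C'\lambda^r\Phi .
\end{equation}

\emph{Claim.} For each $\epsilon>0$ there is $k_0$ such that, if $\|x\|\le R$ and the trials $\bar\lambda l^k$, $0\le k\le k_0$, are all rejected, then one of them has residual at most $\epsilon$.

Suppose first that $\nu>0$. By \eqref{rej}, a rejected trial has $\lambda\ge c\,\Phi^{1-2/r}$. Since $\nu\le1/r$, \eqref{res} gives $\rho(x,\lambda)\le C\Phi^\nu$, and so
\begin{equation}\label{low}
\lambda\ge c\,\rho(x,\lambda)^{(1-2/r)/\nu}.
\end{equation}
This proves the claim in that case.

Now let $E$ be an $L_4$ space, and consider a rejected trial with residual greater than $\epsilon$. By \eqref{rej}, $\Phi\le C\lambda^2$. If $\lambda$ is below a threshold depending on $\epsilon$, then \eqref{res} gives $\Phi\ge c_\epsilon\lambda^2$, and the first inequality of \eqref{rej} gives
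\begin{equation}\label{big}
\|x-y\|^4\ge c'_\epsilon\lambda^2 .
\end{equation}
By Lemma \ref{geo}, $\max\{\|x\|,\|y\|\}^2\ge c\|x-y\|^4/\Phi$. Also $|\|x\|-\|y\||\le C\lambda$. After lowering the threshold we thus have $\|x\|\ge c''_\epsilon>0$. The pairs $(y,(Jx-Jy)/\lambda)$ lie in the graph of the monotone operator $B+Ax$, and they remain monotone when $x$ and all the $y$ are divided by $\|x\|$. If $k_0$ is large, Lemma \ref{four} applies to a sufficiently sparse subset of the trials and contradicts \eqref{big}. The claim follows.

If every trial at $x$ were rejected, the claim and Lemma \ref{rock} would give $x\in Z$. But then $y=w=x$, and the first trial is accepted. So Step 1 terminates.

If $\rho_n>\epsilon$, the claim gives $\lambda_n\ge\bar\lambda l^{k_0}$. By \eqref{res}, this happens only finitely often when $\phi(y_n,x_n)\to0$. Together with Lemma \ref{rock}, this proves (i).

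For (ii), either $\lambda_n=\bar\lambda$ or $\lambda_n/l$ was rejected. In both cases $\lambda_n\ge c\rho_n^{(1-2/r)/\nu}$, by the boundedness of $\rho_n$ or by \eqref{low}. Insert this in \eqref{res} and use $1+(1-2/r)/\nu=1/(s'\nu)$.
\end{proof}

The next theorem contains Theorem \ref{main}(a).

\begin{thm}\label{weak}
Let Assumption \ref{ass} hold, and let $\{x_n\}$ be generated by Algorithm \ref{alg}. Then $\{x_n\}$ is bounded, $\rho_n\to0$, and every weak cluster point lies in $Z$. If $r<2s$, then
$$\min_{k\le n}\rho_k=O\big(n^{-(2/r-1/s)}\big).$$
If $Z$ is a singleton, or if $E=\ell_p$ with $1<p\le4$, then $\{x_n\}$ converges weakly.
\end{thm}

\begin{proof}
For $z\in Z$, the definition of $\phi$ gives
$$\phi(z,w_n)-\phi(z,x_n)=\phi(y_n,w_n)-\phi(y_n,x_n)-2\langle Jx_n-Jw_n,y_n-z\rangle .$$
The last pairing is nonnegative because $A+B$ is monotone. Hence
\begin{equation}\label{fejer}
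\phi(z,w_n)\le\phi(z,x_n)-(1-\theta)\phi(y_n,x_n).
\end{equation}
So $\phi(z,x_n)$ converges, $\{x_n\}$ is bounded and $\sum_n\phi(y_n,x_n)<\infty$. Lemma \ref{back} now gives all the assertions except the one about $\ell_p$.

In $\ell_p$, take a subsequence along which $x_n\rightharpoonup z$ and $\|x_n\|$ converges. Choose $t\ge0$ so that the norm of $\hat z=(z,t)\in\ell_p\oplus_p\mathbb R$ is this limit, and write $J\hat z=(\xi,\tau)$. Coordinatewise convergence shows that $Jx_n\rightharpoonup\xi$ along the subsequence. Use primes for a second such subsequence. Computing $\lim\phi(z,x_n)$ along both gives $\|\hat z\|^2-2\langle\xi,z\rangle=\|\hat z'\|^2-2\langle\xi',z\rangle$. Therefore
$$\phi(\hat z,\hat z')=\phi(\hat z,\hat z')-\phi(\hat z,\hat z)=2t(\tau-\tau').$$
By symmetry, $\phi(\hat z',\hat z)=2t'(\tau'-\tau)$. One of these two numbers is nonpositive, so $\hat z=\hat z'$ and $z=z'$.
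\end{proof}

\begin{rem}
The last argument is needed even for $p<2$. Contrary to a statement in \cite{Shehu}, the normalized duality mapping of $\ell_p$ is not weakly sequentially continuous when $p\ne2$. Indeed, the unit vectors satisfy $J(e_1+e_n)\rightharpoonup2^{(2-p)/p}Je_1$.
\end{rem}

The anchored method of \cite{Shehu} extends to the same spaces, with the same conditions on the anchoring parameters.

\begin{thm}\label{strong}
Let Assumption \ref{ass} hold, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Replace the update in Step 2 by $Jx_{n+1}=\alpha_nJx_1+(1-\alpha_n)Jw_n$. Then $x_n\to\Pi_Zx_1$ strongly.
\end{thm}

\begin{proof}
Put $z=\Pi_Zx_1$ and $a_n=\phi(z,x_n)$. The function $\xi\mapsto\phi(z,J^{-1}\xi)$ is convex, vanishes at $Jz$, and has gradient $2(J^{-1}\xi-z)$. With \eqref{fejer}, this yields
\begin{align*}
a_{n+1}&\le\alpha_na_1+(1-\alpha_n)\big(a_n-(1-\theta)\phi(y_n,x_n)\big),\\
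a_{n+1}&\le(1-\alpha_n)a_n+2\alpha_n\langle Jx_1-Jz,x_{n+1}-z\rangle .
\end{align*}
The first line gives $a_n\le a_1$, so the sequences are bounded. Along a subsequence with $\liminf(a_{n+1}-a_n)\ge0$, it also gives $\phi(y_n,x_n)\to0$. Then $w_n-x_n\to0$ by \eqref{test} and Lemma \ref{geo}. Since $J^{-1}$ is uniformly continuous on bounded sets, $x_{n+1}-x_n\to0$. By Lemma \ref{back}(i), the weak cluster points of the subsequence lie in $Z$. Hence $\limsup\langle Jx_1-Jz,x_{n+1}-z\rangle\le0$ along it. Lemmas \ref{sy} and \ref{geo} finish the proof.
\end{proof}

\subsection{Divergence for $p>4$}
We now prove Theorem \ref{main}(b). The iterate will consist of waves rotating on the time scales $2^{-j}$, together with a reservoir $h$. A forward step of size $\mu$ overshoots the spheres that carry the waves. Pulling it back gives $B$ a margin of monotonicity of order $\mu^\sigma$. We spend this margin to create a bump of size $\mu^\kappa$ where the iterate vanishes, which is cheap because $J$ is degenerate there. The bump gives $A$ the larger margin $\mu^{2\kappa}$, and with it $A$ undoes the damping of every wave. The reservoir keeps the norm constant.

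\paragraph{Step 1: the model space.}
Since $p>4$, we can fix $\kappa$ with $\frac1{p-2}<\kappa<\frac12$. Put
$$\epsilon=(p-2)\kappa-1>0,\qquad \kappa_+=\frac{1+\kappa}{p-1}=\kappa-\frac{\epsilon}{p-1},$$
and fix $\sigma$ such that
\begin{equation}\label{exps}
2\kappa<\sigma<\min\{1,\ \kappa+\kappa_++\epsilon\}.
\end{equation}
For $j\in\mathbb N_0$, let $\eta_j=2^{-(1+\sigma)j/p}$ and $a_j=2^j\eta_j^{p-2}$. Then $a_j\eta_j^2=2^{-\sigma j}$. Also $\sum a_j<\infty$, because $\sigma(p-2)>2$.

Let $\mathsf m$ be the average of the point mass at $1$ and the law of $\sqrt U$, where $U$ is uniform on $[\frac12,\frac32]$. Thus $\int\omega^2d\mathsf m(\omega)=1$. Regard $\mathcal H=L_2(\mathsf m;\mathbb C)$ as a real Hilbert space, and put
$$\psi_t(\omega)=e^{i\omega t},\qquad M_\vartheta(\omega)=\cos\vartheta+i\omega\sin\vartheta\qquad(t\in\mathbb R,\ 0\le\vartheta\le\tfrac\pi2).$$
Then $\|M_\vartheta\psi_t\|=1$. Fix a smooth $\chi\ge0$ supported in $[-0.1,0.1]$ with $\int\chi^2=1$. We use $\lesssim$ and $\asymp$ for inequalities whose constants depend only on the choices made so far. By differentiability at $t=t'$, positivity for $t\ne t'$, and the Riemann--Lebesgue lemma,
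\begin{equation}\label{shift}
\|\psi_t-\psi_{t'}\|\asymp\|\chi(\cdot-t)-\chi(\cdot-t')\|_2\asymp\min\{1,|t-t'|\}.
\end{equation}

Let $\Omega=(\mathbb N_0\times\mathbb R)^2$, with counting and Lebesgue measures. Its points are written $(j,\xi,k,\xi')$, and $\Omega_j$ is the part with first index $j$. Define
$$X=\ell_p(\mathcal H)\oplus_pL_p(\Omega),\qquad S\big((u_j),f\big)=\big((-a_ji\omega u_j),0\big).$$
The operator $S:X\to X^*$ is bounded and skew. The duality mapping of $X$ is $J_Xx=\|x\|^{2-p}J_px$, where $J_p((u_j),f)=((\|u_j\|^{p-2}u_j),|f|^{p-2}f)$.

\paragraph{Step 2: states and transitions.}
Let $K=2^{\kappa_+}\|\chi\|_\infty^{4/p}$, so that $K\ge1$. A \emph{state} consists of a real sequence $(t_j)_{j\ge0}$ and a unit vector $h\in L_p(\Omega)$ such that, on each $\Omega_j$,
\begin{equation}\label{state}
0\le h\le K2^{-\kappa_+j},\qquad h=0\ \text{ where }\xi>t_j-0.3 .
\end{equation}
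For example, take $t_j=0$ and let $h$ be the indicator of a unit square in $\Omega_0\cap\{\xi<-1\}$.

A \emph{transition} is a state together with a number $\mu\in[0,\mu_0]$, where $\mu_0<1$ will be chosen small. Suppose first that $\mu>0$, and put
$$\varphi_j=2^j\mu,\qquad\vartheta_j=\arctan\varphi_j,\qquad e_j=M_{\vartheta_j}\psi_{t_j},\qquad\pi_j=\min\{\varphi_j^{1-\sigma},\varphi_j^{-\sigma}\}.$$
Since $0<\sigma<1$,
\begin{equation}\label{weights}
\sum_j\pi_j\asymp1,\qquad\sum_j\pi_j^{1/q}\lesssim1,\qquad2^{-\sigma j}\vartheta_j\asymp\mu^\sigma\pi_j .
\end{equation}
Call $j$ \emph{active} if $\frac12<\varphi_j<2$. There are one or two active indices, and they have $\pi_j\asymp1$. Let $c_j=\cos(\frac\pi2\log_2\varphi_j)$ for active $j$, and $c_j=0$ otherwise. Then $\sum c_j^2=1$. Define the bump
$$z=(F\otimes G)^{2/p},\quad F(j,\xi)=c_j\chi(\xi-t_j),\quad G(k,\xi')=\Big(\frac{\pi_k}{\sum_j\pi_j}\Big)^{1/2}\chi(\xi'-t_k).$$
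We have $z\ge0$, $\|z\|_p=1$, $zh=0$ and $\int z^{p-1}\lesssim1$. With
$$\alpha=\mu^\kappa,\quad\alpha_+=(\mu\alpha-\alpha^{p-1})^{1/(p-1)},\quad\beta=(1-\alpha^p)^{1/p},\quad\beta_+=(1-\alpha_+^p)^{1/p},$$
we put $t_j^+=t_j+\vartheta_j$, $h^+=\alpha_+z+\beta_+h$, and
$$x=\big((\eta_j\psi_{t_j}),-h\big),\qquad y=\big((\eta_je_j),\alpha z-\beta h\big),\qquad x^+=\big((\eta_j\psi_{t_j^+}),-h^+\big).$$
These three points have the same norm $R_0=(1+\sum\eta_j^p)^{1/p}$.

The pair $(t^+,h^+)$ is again a state. Indeed, $z$ and $h$ are disjoint unit vectors, so $\|h^+\|_p=1$. For active $j$ we have $\alpha_+z\le\mu^{\kappa_+}\|\chi\|_\infty^{4/p}\le K2^{-\kappa_+j}$. We also have $\vartheta_j>0.4$, and so $t_j+0.1<t_j^+-0.3$.

Define $b,g\in X^*$ by
\begin{equation}\label{bg}
J_px-\mu Sx=J_py+\mu b,\qquad J_px^+=J_py-\mu(Sy+g-Sx).
\end{equation}
We shall construct $A$ and $B$ so that, up to scaling, $Ax=Sx$, $Ay=Sy+g$ and $b\in By$. Using $\eta_j^{p-1}/\mu=a_j\eta_j\cot\vartheta_j$, we find the components
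\begin{align*}
b_j&=a_j\eta_j\tan(\vartheta_j/2)\,e_j, & b_\Omega&=-\mu^{\kappa+\epsilon}z^{p-1}-\zeta_Bh^{p-1},\\
g_j&=a_j\eta_j\,\Gamma_{\vartheta_j}\psi_{t_j}, & g_\Omega&=\alpha z^{p-1}-\zeta_Ah^{p-1},
\end{align*}
where
$$\Gamma_\vartheta=i\omega(M_\vartheta-1)+(M_\vartheta-e^{i\omega\vartheta})\cot\vartheta,\quad
\zeta_B=\frac{1-\beta^{p-1}}\mu,\quad\zeta_A=\frac{\beta^{p-1}-\beta_+^{p-1}}\mu .$$
The multiplier $\Gamma_\vartheta(\omega)$ is smooth for $0\le\vartheta\le\pi/2$, and $\Gamma_0=0$. For $\mu=0$ we set $y=x$ and $b=g=0$. This agrees with the formulas, with $\vartheta_j=0$ and with all terms containing $z$ omitted.

\paragraph{Step 3: comparing two transitions.}
Take two transitions with $0\le\mu'\le\mu$ and $\mu>0$. Primes refer to the second one. Put
$$\delta=1-\mu'/\mu,\qquad\tau_j=\min\{1,|t_j-t_j'|\},\qquad d^2=\delta^2+\sum_j\pi_j\tau_j^2\lesssim1 .$$
For nonnegative unit vectors $f,f'\in L_p(\Omega)$, let $D(f,f')=1-\int f^{p-1}f'\in[0,1]$.

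\begin{lem}\label{comp}
\begin{itemize}
\item[{\rm(i)}] $\|e_j-e_j'\|\lesssim\tau_j+\delta$ and $\|\Gamma_{\vartheta_j}\psi_{t_j}-\Gamma_{\vartheta_j'}\psi_{t_j'}\|\lesssim\vartheta_j(\tau_j+\delta)$.
\item[{\rm(ii)}] $d^2\lesssim\sum_j\pi_j\|e_j-e_j'\|^2$.
\item[{\rm(iii)}] If $\mu'>0$, then $D(z,z')+D(z',z)\lesssim d^2$. If $\delta\le\frac12$, then $d^2\lesssim\delta^2+D(z,z')$.
\item[{\rm(iv)}] $\int z^{p-1}h'+\int(z')^{p-1}h\lesssim\mu^{\kappa_+}d^2$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By concavity of $\arctan$, $0\le\vartheta_j-\vartheta_j'\le\delta\vartheta_j$. Now use \eqref{shift} and $|\Gamma_\vartheta|\lesssim\vartheta$.

(ii) Since $|M_\vartheta|\ge1/\sqrt2$ on the support of $\mathsf m$, \eqref{shift} gives $\tau_j\lesssim\|e_j-e_j'\|+\delta$. Moreover $|e_j|^2=1+(\omega^2-1)\sin^2\vartheta_j$. So an active $j$ satisfies
$$\delta\lesssim\sin^2\vartheta_j-\sin^2\vartheta_j'\lesssim\int\big||e_j|^2-|e_j'|^2\big|\,d\mathsf m\le2\|e_j-e_j'\|.$$
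Combine these two bounds with \eqref{weights}.

(iii) The first assertion is trivial if $\delta>\frac12$, so assume that $\delta\le\frac12$. For numbers $f,f'\ge0$ we have $\frac1qf^p+\frac1p(f')^p-f^{p-1}f'\asymp(f^{p/2}-(f')^{p/2})^2$. Hence both $D(z,z')$ and $D(z',z)$ are comparable to
$$\|F\otimes G-F'\otimes G'\|_2^2=2-2\langle F,F'\rangle\langle G,G'\rangle\asymp\|F-F'\|_2^2+\|G-G'\|_2^2 .$$
Uniformly in $j$, we have $\pi_j'/\pi_j=1+O(\delta)$ and $|c_j-c_j'|\lesssim\delta$, and at most four of the differences $c_j-c_j'$ are nonzero. By \eqref{shift}, it follows that $\|F-F'\|_2\lesssim d$ and $\|G-G'\|_2+\delta\asymp d$.

(iv) Both integrals are $\lesssim\mu^{\kappa_+}$, by \eqref{state} and $\int z^{p-1}\lesssim1$. If one of them is nonzero, then \eqref{state} forces $\tau_j\ge0.2$ for an index $j$ that is active for $\mu$ or for $\mu'$. Then either $\delta>\frac12$ or $\pi_j\asymp1$. In both cases $d\gtrsim1$.
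\end{proof}

We also need one algebraic inequality. Let $P=mz-nh$ and $P_*=m_*z^{p-1}-n_*h^{p-1}$, where $m,n,n_*\ge0$ and $m_*\in\mathbb R$. Define $P'$ and $P_*'$ in the same way. Since $zh=z'h'=0$, expansion gives
\begin{align}
\langle P_*-P_*',P-P'\rangle\ge{}&(m_*-m_*')(m-m')+(n_*-n_*')(n-n')\notag\\
&+m_*m'D(z,z')+m_*'mD(z',z)\label{pair}\\
&+m_*n'\int z^{p-1}h'+m_*'n\int(z')^{p-1}h .\notag
\end{align}
The omitted terms are $n_*n'D(h,h')$, $n_*m'\int h^{p-1}z'$ and their two counterparts with the primes exchanged. All four are nonnegative.

Say that $f(\mu)$ has \emph{order} $a>0$ if $f\sim c\mu^a$ and $df/d\mu\sim ca\mu^{a-1}$ as $\mu\downarrow0$, for some $c>0$. For small $\mu_0$, such a function satisfies $f(\mu)-f(\mu')\asymp\mu^a\delta$. Since $\alpha_+=\mu^{\kappa_+}(1-\mu^\epsilon)^{1/(p-1)}$ and $\kappa_+<\kappa$, the functions $1-\beta$, $\zeta_B$ and $\zeta_A$ have the orders
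$$p\kappa,\qquad p\kappa-1=2\kappa+\epsilon,\qquad p\kappa_+-1=\kappa+\kappa_+ .$$

\paragraph{Step 4: the set-valued operator.}
Let $\mathcal U=\{((u_j),0):\|u_j\|\le\eta_j/2\}\subset X$. Let $\mathcal G_B$ consist of the pairs $(y,b)$ of all transitions, together with $\mathcal U\times\{0\}$. We claim that $\mathcal G_B$ is monotone if $\mu_0$ is small.

Take two transitions as in Step 3. By \eqref{weights} and Lemma \ref{comp}(ii), the waves contribute to $\langle b-b',y-y'\rangle$ the amount
$$\frac12\sum_j2^{-\sigma j}\Big(\tan\frac{\vartheta_j}2+\tan\frac{\vartheta_j'}2\Big)\|e_j-e_j'\|^2\gtrsim\mu^\sigma d^2 .$$
For the $L_p(\Omega)$ component, apply \eqref{pair} with $(m,n,m_*,n_*)=(\alpha,\beta,-\mu^{\kappa+\epsilon},\zeta_B)$. By Lemma \ref{comp}(iii) and (iv), the first two lines of its right side are $O(\mu^{2\kappa+\epsilon}d^2)$, and the third is $O(\mu^{\kappa+\epsilon+\kappa_+}d^2)$. Both exponents exceed $\sigma$ by \eqref{exps}. So the total is nonnegative for small $\mu_0$.

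For $u\in\mathcal U$ and small $\mu_0$,
$$\langle b,y-u\rangle\ge\frac12\sum_j2^{-\sigma j}\tan\frac{\vartheta_j}2-\mu^{2\kappa+\epsilon}\ge0 .$$
In all remaining pairs, both values are zero. This proves the claim.

\paragraph{Step 5: the Lipschitz operator.}
Let $Y=\ell_2(\mathcal H)\oplus_2L_p(\Omega)$. Define $I:X\to Y$ by $I((u_j),f)=((\sqrt{a_j}u_j),f)$. It is bounded because $\sum a_j<\infty$. We have $g=I^*\hat g$, where
$$\hat g=\big((2^{-\sigma j/2}\Gamma_{\vartheta_j}\psi_{t_j}),g_\Omega\big)\in Y^* .$$
Let $\mathcal G_A$ consist of the pairs $(Iy,\hat g)$ of all transitions, together with $I\mathcal U\times\{0\}$. We verify the hypothesis of Lemma \ref{ext}. Write $\hat y=Iy-\frac12J_Y^{-1}\hat g$.

By Lemma \ref{comp}(i) and \eqref{weights}, the waves contribute to $\langle\hat g-\hat g',\hat y-\hat y'\rangle$ an amount whose absolute value is
\begin{equation}\label{cost}
\lesssim\sum_j2^{-\sigma j}\vartheta_j(\tau_j+\delta)^2\lesssim\mu^\sigma d^2 .
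\end{equation}
The $L_p(\Omega)$ component of $\hat y$ is $\hat\alpha z-\hat\beta h$, where
$$\hat\alpha=\alpha-\tfrac12\gamma^{2-q}\alpha^{q-1},\qquad\hat\beta=\beta-\tfrac12\gamma^{2-q}\zeta_A^{q-1},\qquad\gamma=(\alpha^q+\zeta_A^q)^{1/q}.$$
Here $\hat\alpha\sim\alpha/2$ has order $\kappa$, and $1-\hat\beta$ has order greater than $\kappa$. Apply \eqref{pair} with $(m,n,m_*,n_*)=(\hat\alpha,\hat\beta,\alpha,\zeta_A)$. The only term on the right that can be negative is the second, and it is $O(\mu^{2\kappa+\kappa_+}\delta^2)$. For small $\mu_0$, this component therefore contributes
$$\gtrsim\mu^{2\kappa}\delta^2+(\mu\mu')^\kappa D(z,z')\gtrsim\mu^{2\kappa}d^2 .$$
In the last step we used Lemma \ref{comp}(iii) if $\delta\le\frac12$, and $d\lesssim\delta$ otherwise. Since $2\kappa<\sigma$, this dominates \eqref{cost} for small $\mu_0$. Likewise, for $u\in\mathcal U$,
$$\langle\hat g,\hat y-Iu\rangle\ge\alpha\hat\alpha-O(\mu^\sigma)\ge0 .$$

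We now fix $\mu_0$. Lemma \ref{ext} gives a Lipschitz monotone $T:Y\to Y^*$ whose graph contains $\mathcal G_A$. The operator $A_0=S+I^*TI$ is Lipschitz and monotone on $X$. For every transition and every $u\in\mathcal U$, it satisfies
\begin{equation}\label{A0}
A_0x=Sx,\qquad A_0y=Sy+g,\qquad A_0u=Su .
\end{equation}

\paragraph{Step 6: transfer to $L_p[0,1]$.}
A separable Hilbert space embeds isometrically in $L_q[0,1]$ as a space of Gaussian variables. A countable $\ell_q$-sum of copies of $L_q[0,1]$ is isometric to $L_q[0,1]$. So there is a linear isometric embedding $\iota:X^*\to L_q[0,1]$. Let $Q=\iota^*:L_p[0,1]\to X$.

For $x\in X$, define its lift by $\tilde x=J^{-1}\iota J_Xx$. Then $\|\tilde x\|=\|x\|$. Moreover $\|Q\tilde x\|\le\|x\|$ and $\langle J_Xx,Q\tilde x\rangle=\|x\|^2$, so $Q\tilde x=x$ by strict convexity.

Choose $c>0$ so small that $c\bar\lambda R_0^{p-2}\le\mu_0$ and $cA_0$ is $L$-Lipschitz. Put $A=c\,\iota A_0Q$. Let $B$ be a maximal monotone extension of the monotone set
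$$\{(f,c\,\iota b):f\in L_p[0,1],\ (Qf,b)\in\mathcal G_B\}.$$
Since $0\in\mathcal U$, we have $0\in Z$.

Take any state and any $\lambda\in(0,\bar\lambda]$, and consider the transition with $\mu=c\lambda R_0^{p-2}$. Multiply \eqref{bg} by $R_0^{2-p}$, apply $\iota$, and use \eqref{A0}. The result is
$$J\tilde x-\lambda A\tilde x\in J\tilde y+\lambda B\tilde y,\qquad J\tilde x^+=J\tilde y-\lambda(A\tilde y-A\tilde x).$$
The resolvent is single-valued, so this is exactly one step of \eqref{T}. Let $x_1$ be the lift of the point $x$ of some state. By induction, whatever the step-sizes are, $x_n$ and $y_n$ are the lifts of the points $x$ and $y$ of a transition. In particular, their norms equal $R_0$.

Let $\Lambda f\in\mathcal H$ be the part of the zeroth wave of $Qf$ that is carried by the atom $\omega=1$. The operator $\Lambda$ is bounded and has rank two. Since $\eta_0=1$ and $|M_\vartheta(1)|=1$,
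\begin{equation}\label{circle}
\|\Lambda x_n\|=\|\Lambda y_n\|=1/\sqrt2\qquad(n\ge1).
\end{equation}
Let $v\in(A+B)f$. Take $u\in\mathcal U$ of norm $\frac12$, carried by the same atom of the zeroth wave. Then $c\,\iota Su\in(A+B)\tilde u$ and $\langle Su,u\rangle=0$. Monotonicity gives $c\langle Su,Qf\rangle\le\langle v,f-\tilde u\rangle$. On this plane $S$ is a rotation by a right angle, so maximizing over $u$ yields
$$c\,\|\Lambda f\|\le(2\|f\|+1)\|v\| .$$
Hence $Z\subset\ker\Lambda$. By \eqref{circle}, no weak cluster point of $\{x_n\}$ or $\{y_n\}$ lies in $Z$, and
$${\rm dist}(0,(A+B)y_n)\ge\frac{c}{\sqrt2\,(2R_0+1)}\qquad(n\ge1).$$
This completes the proof of Theorem \ref{main}. \qed

\section{Application}\label{S4}
Consider the composite problem
\begin{equation}\label{min}
\min_{x\in E}f(x)+g(x),
\end{equation}
where $f$ is proper, convex and lower semicontinuous, and $g:E\to\mathbb R$ is convex with a Lipschitz derivative. It is the case $A=\nabla g$, $B=\partial f$ of \eqref{P}. The first trial point becomes
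$$y={\rm argmin}_{u\in E}\Big\{f(u)+\langle\nabla g(x),u\rangle+\frac1{2\lambda}\phi(u,x)\Big\}.$$
Theorems \ref{weak} and \ref{strong} give the following extension of \cite[Section 4]{Shehu}.

\begin{thm}
Let $E$ be an $L_p$ space with $1<p\le4$, and suppose that the solution set $Z$ of \eqref{min} is nonempty. The iterates of Algorithm \ref{alg} are bounded, and their weak cluster points solve \eqref{min}. They converge weakly if $E=\ell_p$. The anchored iterates of Theorem \ref{strong} converge strongly to $\Pi_Zx_1$.
\end{thm}

\section{Conclusion}
Tseng's iteration does not need $2$-uniform convexity, but uniform convexity and uniform smoothness are not enough for it. In $L_p[0,1]$, step-sizes below a prescribed bound can make all weak cluster points solutions, for every solvable problem, exactly when $p\le4$. The obstruction for $p>4$ concerns the iteration \eqref{T} itself. It does not apply to averaged, anchored or projected modifications. The following questions are not settled here.
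\begin{itemize}
\item The counterexample uses an infinite-dimensional Hilbertian subspace of the dual space. Does Theorem \ref{main}(b) hold in $\ell_p$ as well?
\item Is the residual rate $n^{-(4-p)/(2p)}$ of Theorem \ref{weak} optimal for $2<p<4$, and what is the rate at $p=4$?
\item Is there a counterexample with $B=0$, or one that also defeats unbounded step-sizes?
\end{itemize}

\end{document}
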